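# Order-Optimal Coverage-Penalty Guarantees for Vehicular Crowdsensing with Thin Routes and Private Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicular crowdsensing pays vehicles to take detours so that no place is far from a sensed route. Jaimes and Dina measure this by the mean squared distance to the nearest route, but their guarantee concerns a submodular gain and gives no ratio for this penalty. We determine how well the penalty itself can be approximated on a uniformly weighted square. Call a route $\kappa$-thin if its length inside every disk is at most $\kappa$ diameters. Against the best affordable plan of $\kappa$-thin routes, we obtain a ratio $O(\kappa^2)$ for every fleet size in three ways: by a polynomial-time router over listed routes; at every pure equilibrium of a budget-feasible payment rule that uses no cost information and always has such an equilibrium; and, in expectation, by a polynomial-time truthful budget-feasible mechanism over listed routes. The absolute constants are large, but the order is optimal. Computation alone forces $\Omega(\kappa^2)$ unless P = NP, and private costs alone force it unconditionally. For nearly straight through traffic parallel to the sides of the square, with a sensed boundary and no budget constraint, the approximation threshold tends to $1+6e/(e-1)^2\approx6.524$ as the routes become straight.

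## I. Introduction

A sensing platform that relies on ordinary trips learns most about the busiest roads. To reach the rest of a city it must buy detours from drivers whose costs it does not know. Chintakunta, Wang and Jaimes [2] evaluate the outcome through the squared distance from each location to the nearest route. Jaimes and Dina [1] add a router for this *coverage penalty* $J$. Their router attains half of the optimal coverage *gain* over generated candidates, and its recommendations form an approximate equilibrium when the deviation targets are nearly realized.

Two questions remain. First, as [1] observes, a ratio on the gain implies little about $J$: a plan can collect 99% of the gain and leave a hole that dominates the penalty. Second, the deviation targets are set without optimizing coverage and require truthfully reported costs. Nothing relates the outcome to the best coverage that the budget could buy.

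We answer both questions. The main observation is geometric. A few routes that do not wind much cannot cover a square finely, so fine coverage at one scale forces coverage by many different vehicles at larger scales. Consequently $J$ is comparable to a potential that no single vehicle can change by more than a constant factor. On a uniformly weighted square, this gives the following results.

- **Multiscale potential.** On $\kappa$-thin routes, a function of the vehicle counts in a quadtree determines $J$ within a factor $O(\kappa^2)$ (Theorem 1).
- **Routing.** A polynomial-time router over listed routes comes within $O(\kappa^2)$ of the best affordable $\kappa$-thin plan (Theorem 2). With distance-based costs, it also handles all routes that approach their destinations at rate at least $1/\kappa$, without listing them.
- **Incentives.** The same order holds at every pure equilibrium of a cost-oblivious payment rule, and in expectation for a truthful mechanism (Theorems 4 and 5). Both always respect the budget, and neither needs a large market.
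- **Matching lower bounds.** The order $\kappa^2$ is optimal for polynomial-time algorithms unless P = NP, and for both kinds of incentive scheme (Theorems 6 and 7). For nearly axis-parallel through traffic with a sensed boundary and zero costs, we find the limiting constant (Theorems 3 and 6).

The penalty and the one-route-per-vehicle model come from [1], [2]. The analysis does not depend on the results of those papers.

## II. Related Work

*Rerouting for coverage.* Incentivized rerouting is studied in [1], [2], [4], [5]. We know of no earlier approximation ratio for the penalty of selected routes that is independent of fleet size. When the selected objects are points, the related matroid median problem has a constant-factor approximation [6]. It relies on the triangle inequality, which fails for routes because two distant places can be close to the same route. Our thinness condition is the packedness of Driemel, Har-Peled and Wenk [3].

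*Potentials that reward redundancy.* Filmus and Ward [7] and Gairing [8] guide local search and equilibria by giving credit for repeated coverage. Fain, Munagala and Shah [9] smooth a welfare function by adding a constant to each utility. We use both ideas. The new ingredient is the comparison of such a potential with the *uncovered* cost.

*Budgets and private costs.* Budget-feasible mechanisms [10] usually maximize a gain, with an optimal ratio $1-1/e$ for additive gains in large markets [11]. When sellers have several options, Neogi, Pashkovich and Swamy [12] rule out a constant ratio against the optimum and use a benchmark that discards one seller. The closest payment rule to ours is the relative marginal contribution of Anagnostides et al. [13]. It yields a potential game with price of anarchy $2+o(1)$ for binary actions in large markets. For combinatorial actions with submodular value, they show that the best ratio is logarithmic. Our penalty objective escapes these barriers without weakening the benchmark in that way. The truthful mechanism follows the random-sampling approach of [12], [14], and Theorem 7 uses two-seller arguments of the kind in [10], [15].

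*Rounding and hardness.* The exponential relaxation in Theorem 3 follows Dughmi, Roughgarden and Yan [18], and its deletion argument is in the spirit of Clarkson and Shor [19]. The reduction is a geometric version of Feige's partition systems [16], as developed by Barman, Fawzi and Fermé [17].

## III. System Model

### A. Vehicles, Routes, and Costs

The region is $\Omega=[0,1]^2$, and a route is a directed polyline in $\Omega$. Vehicle $i\in\{1,\dots,M\}$ has a public finite set $\mathcal R_i$ of routes from its origin to its destination. Its cost function $c_i:\mathcal R_i\to[0,\infty]$ vanishes on its default route and is otherwise arbitrary. In [1], the cost is proportional to the added distance up to a detour limit, and infinite beyond it. We call such costs *distance-based*.

A *plan* $S$ recruits some vehicles and assigns a route $s_i\in\mathcal R_i$ to each. It is *affordable* if $c(S)=\sum_i c_i(s_i)\le R$, where $R>0$ is the budget. We treat plans as multisets of routes and write $S+r$ and $S-r$.

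### B. Coverage Penalty

Let $d_{S,k}(x)$ be the distance from $x$ to the $k$th nearest route of $S$, or $\sqrt2$ if $S$ has fewer than $k$ routes. Put $d_S=d_{S,1}$ and

$$J_k(S)=\int_\Omega d_{S,k}(x)^2\,dx,\qquad J(S)=J_1(S).$$

Thus $J$ is the integral form of the penalty in [1]. Unrecruited vehicles drive their default routes, which can only lower it.

### C. Thin Routes

For $\kappa\ge1$, a route is *$\kappa$-thin* if its length inside every disk of radius $\rho$ is at most $2\kappa\rho$. This holds if each subpath is at most $\kappa$ times as long as the distance between its ends, as one sees from the first and last visits to the disk. The parameters add under concatenation.

Hence a segment is $1$-thin and a monotone staircase is $\sqrt2$-thin. If shortest paths between points of a road network are at most $\tau$ times the straight-line distance, the via-routes of [1] are $2\tau$-thin. Our benchmark is

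$$\mathrm{OPT}_\kappa=\min\{J(O): O\text{ is an affordable plan of }\kappa\text{-thin routes}\}.$$

It is the true optimum when all routes are $\kappa$-thin. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Running times count real arithmetic operations, including square roots, exponentials and logarithms.

## IV. Stage 1: Diversity Scores from a Multiscale Potential

### A. The Potential

Let $H$ be the least integer with $4^H\ge(M+1)^3$. Below, $q$ ranges over the $O(M^3)$ closed dyadic squares of $\Omega$ with side $a_q\in\{1,\frac12,\dots,2^{-H}\}$. The *presence* $n(r,q)$ is $1$ if route $r$ meets $q$, and $0$ otherwise. Define

$$z_q(S)=1+\sum_{r\in S}n(r,q),\qquad \Psi(S)=\sum_q\frac{a_q^4}{z_q(S)^3},\qquad Q(S)=\Psi(S)^{-1/3}.$$

Adding routes does not decrease $Q$, and every plan has $Q(S)\le(M+1)Q(\emptyset)$. These definitions do not involve $\kappa$.

Corollary 1 alone uses a *fractional presence*. It equals $1$ if $r$ starts in $q$, and $\min\{1,\operatorname{len}(r\cap q)/(\sqrt2\kappa a_q)\}$ otherwise. The proofs in this section cover both choices.

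**Theorem 1.** *Every plan $S$ satisfies $J_k(S)\le8k^3\Psi(S)$ for all integers $k\ge1$. If its routes are $\kappa$-thin, then also $\Psi(S)\le427\kappa^2J(S)$.*

*Proof.* Call a square sparse if fewer than $k$ routes meet it, so that $z_q\le k$. If $x$ lies in a sparse square, take a largest one, $q$. Either $q=\Omega$ or at least $k$ routes meet the parent of $q$. In both cases $d_{S,k}(x)^2\le8a_q^2$. These points therefore contribute at most $8k^3\sum_{q\text{ sparse}}a_q^4z_q^{-3}$ to $J_k$.

If there are other points, then $\Omega$ is not sparse. Each such point has $d_{S,k}^2\le2\cdot4^{-H}\le2(M+1)^{-3}$, which is at most twice the term of $\Omega$ in $\Psi$. This proves the first inequality.

For the second, fix $q$ and write $a=a_q$ and $\delta=a/(8\kappa z_q)$. Let $q'$ consist of the points of $q$ farther than $\delta$ from its boundary. The area of $q\setminus q'$ is at most $4a\delta$.

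Slide a disk of radius $\delta$ along a route $r\in S$. The initial disk meets $q'$ only if $r$ starts in $q$. A straight move of length $\ell$ sweeps new area at most $2\delta\ell$, and moves outside $q$ sweep nothing in $q'$. Since $q$ lies in a disk of radius $a/\sqrt2$, thinness gives $\operatorname{len}(r\cap q)\le\sqrt2\kappa a\,n(r,q)$. So the part of $q'$ within distance $\delta$ of $r$ has area at most

$$n(r,q)\big(\pi\delta^2+2\sqrt2\kappa a\delta\big)\le4\kappa a\delta\,n(r,q).$$

The boundary strip and all the routes together account for area at most $4\kappa a\delta z_q=a^2/2$. Hence the set $E_q=\{x\in q:d_S(x)>a_q/(8\kappa z_q)\}$ has area at least $a_q^2/2$, and

$$\Psi(S)\le2\int_\Omega\ \sum_{q:\,x\in E_q}a_q^2z_q^{-3}\,dx.$$

Almost every $x$ lies in exactly one square of each size. Put $\lambda=8\kappa d_S(x)$. If $x\in E_q$, then $z_q\ge\max\{1,a_q/\lambda\}$. Summing over dyadic sides $a$, the integrand is at most

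$$\sum_{a\le\lambda}a^2+\sum_{a>\lambda}\frac{\lambda^3}{a}\le\frac43\lambda^2+2\lambda^2.$$

Therefore $\Psi(S)\le\frac{20}{3}\cdot64\kappa^2J(S)\le427\kappa^2J(S)$. ∎

In particular, if $Q(S)\ge Q(O)/\gamma$ for every affordable plan $O$, then

$$J(S)\le8\cdot427\,\gamma^3\kappa^2\,\mathrm{OPT}_\kappa. \tag{1}$$

The routes of $S$ need not be thin for (1) to hold.

### B. Scores and Payments

The *diversity score* of a route $r$ relative to $S$ is

$$\sigma_S(r)=\frac1{\Psi(S)}\sum_q\frac{a_q^4\,n(r,q)}{z_q(S)^4}\in[0,1].$$

It is large when $r$ enters large squares that few vehicles visit.

**Lemma 1.** *For all finite multisets of routes $S,O$ and every route $r$:*

(a) $\sum_{s\in S}\sigma_S(s)\le1$.

(b) $\sum_{o\in O}\sigma_S(o)\ge Q(O)/Q(S)-1$.

(c) $\Psi(S)/8\le\Psi(S+r)\le\big(1-\frac78\sigma_S(r)\big)\Psi(S)$.

(d) *If $r\in S$, then* $\Psi(S-r)\le\big(1+14\sigma_S(r)\big)\Psi(S)$.

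*Proof.* Write $z_q=z_q(S)$. Part (a) follows from $\sum_{s\in S}n(s,q)\le z_q$.

For (b), Hölder's inequality gives

$$\Psi(S)\le\Big(\sum_qa_q^4\,z_q(O)\,z_q^{-4}\Big)^{3/4}\Psi(O)^{1/4}.$$

So the sum in parentheses is at least $\Psi(S)Q(O)/Q(S)$. It is also at most $\Psi(S)\big(1+\sum_{o}\sigma_S(o)\big)$, because $z_q\ge1$.

For (c), put $u=n(r,q)/z_q\in[0,1]$. Adding $r$ multiplies the term of $q$ by $(1+u)^{-3}$. This is at least $1/8$ and, by convexity, at most $1-7u/8$.

For (d), we have $u\le1/2$. Removing $r$ multiplies the term by $(1-u)^{-3}\le1+14u$, again by convexity. ∎

For a plan $S$ of finite cost, define

$$P_i(S)=\frac R{15}\ln\frac{\Psi(S-s_i)}{\Psi(S)},\qquad \Phi(S)=-\frac R{15}\ln\Psi(S)-c(S), \tag{2}$$

$$\Delta_i(r)=\frac R{15}\Big(\frac78\sigma_S(r)-14\sigma_S(s_i)\Big)-c_i(r)+c_i(s_i).$$

If $i$ is unrecruited, $P_i$ and the terms containing $s_i$ are zero.

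**Lemma 2.** *Let $S$ be a plan of finite cost.*

(a) $0\le P_i(S)\le R\sigma_S(s_i)$, *and hence* $\sum_iP_i(S)\le R$.

(b) *Assigning route $r$ to vehicle $i$ raises $\Phi$ by at least $\Delta_i(r)$.*

(c) *If $\Delta_i(r)\le2R/M$ for all $i$ and $r\in\mathcal R_i$, then $Q(S)\ge Q(O)/69$ for every affordable plan $O$.*

*Proof.* Part (a) follows from Lemma 1(a), Lemma 1(d) and $\ln(1+u)\le u$.

By convexity of $z^{-3}$, adding $r$ lowers $\Psi$ at least as much at $S-s_i$ as at $S$. Lemma 1(c) and (d) then give

$$\Psi(S-s_i+r)\le\Big(1+14\sigma_S(s_i)-\frac78\sigma_S(r)\Big)\Psi(S).$$

Taking logarithms proves (b).

For (c), sum over the vehicles recruited by $O$ and use Lemma 1(a) and (b):

$$2R\ge\sum_i\Delta_i(o_i)\ge\frac{7R}{120}\Big(\frac{Q(O)}{Q(S)}-17\Big)-R.$$

Thus $Q(O)/Q(S)\le17+360/7<69$. ∎

## V. Stage 2: Route Selection

### A. Routing under a Budget

In this section the costs are known.

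> **Algorithm 1.** Start with $S=\emptyset$ and repeat.
> 1. If a recruited vehicle has $c_i(s_i)>R\sigma_S(s_i)$, dismiss it.
> 2. Otherwise, if $\Delta_i(r)\ge R/M$ for some $i$ and $r\in\mathcal R_i$, assign $r$ to $i$.
> 3. Otherwise, return $S$.

**Theorem 2.** *Algorithm 1 makes at most $\frac M5\ln(M+1)$ assignments, and runs in polynomial time when the routes are listed. Its plan $S$ is affordable and has $Q(S)\ge Q(O)/69$ for every affordable $O$. Hence $J(S)=O(\kappa^2)\,\mathrm{OPT}_\kappa$ for all $\kappa\ge1$.*

*Proof.* A dismissal raises $\Phi$ by $c_i(s_i)-P_i(S)>0$, and an assignment raises it by at least $R/M$. Every plan has $\Phi(S)-\Phi(\emptyset)\le\frac R5\ln(M+1)$. This bounds the number of assignments, and there are no more dismissals than assignments. At termination, $c(S)\le R\sum_i\sigma_S(s_i)\le R$. Lemma 2(c) and (1) finish the proof. ∎

A route is *$\kappa$-progressive* if its straight-line distance to the destination falls everywhere at rate at least $1/\kappa$ per unit length. A road network can contain exponentially many such routes.

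**Corollary 1.** *Given a road network $(V,E)$ and $\kappa\ge1$, let each $\mathcal R_i$ consist of listed routes together with all $\kappa$-progressive routes of vehicle $i$. With distance-based costs, an affordable plan with $J=O(\kappa^2)\,\mathrm{OPT}_\kappa$ can be found in polynomial time.*

*Proof.* The distance to the destination varies by at most $2\rho$ in a disk of radius $\rho$, so progressive routes are $\kappa$-thin. They are the origin–destination paths of an acyclic subgraph.

Use the fractional presence. Its truncation at $1$ is inactive on these routes, so $\sigma_S(r)$ is a constant plus a sum of nonnegative edge weights. Round the weights down to multiples of $1/(M|V|)$. Dynamic programming finds a shortest path for each rounded total in $[0,1]$. For every progressive route, one of these paths is no longer and has a score smaller by at most $1/M$.

We can therefore maximize $\Delta_i$ to within $R/M$. Run step 2 on the routes found and the listed routes. At termination all $\Delta_i(r)\le2R/M$, so the proof of Theorem 2 applies. ∎

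### B. Local Search on the Penalty

The router of [1] ends with single-vehicle local search. Theorem 1 shows that the local optima of $J$ already have a ratio independent of fleet size.

**Proposition 1.** *Suppose all routes are $\kappa$-thin. Let $S$ and $O$ recruit every vehicle. If no change of one route lowers $J(S)$, then $J(S)=O(\kappa^8)J(O)$.*

*Proof.* Diminishing returns and local optimality give

$$J(S)-J(S+o_i)\le J(S-s_i)-J(S-s_i+o_i)\le J(S-s_i)-J(S).$$

Sum over $i$. The right sides sum to $J_2(S)-J(S)$. Keeping at each point only the $k$ nearest routes of $O$, the left sides sum to at least $k(J(S)-J_k(O))$. This bound is trivial if $k>M$. Hence $J(S)\le J_k(O)+J_2(S)/k$.

Theorem 1 gives $J_2(S)\le64\cdot427\kappa^2J(S)$. With $k=\lceil128\cdot427\kappa^2\rceil$ we obtain $J(S)\le2J_k(O)\le16\cdot427k^3\kappa^2J(O)$. ∎

### C. A Sharp Constant for Through Traffic

For $0<\varepsilon\le1/2$, call an instance *$\varepsilon$-aligned* if it meets three conditions:

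- All costs are zero.
- Every route is a listed graph $x_2=f(x_1)$ or $x_1=f(x_2)$, with $f:[0,1]\to[0,1]$ and $|f'|\le\varepsilon$.
- Each side of $\Omega$ is the only route of some vehicle.

This describes two crossing streams of traffic inside a ring road. Put $\theta=1/e$ and

$$\Gamma=(1-\theta)^2\sum_{k\ge1}k^3\theta^{k-1}=1+\frac{6e}{(e-1)^2}.$$

**Theorem 3.** *On $\varepsilon$-aligned instances, the minimum of $J$ can be approximated within $(1+O(\varepsilon))\Gamma$ in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* We may recruit every vehicle. Let $v(x)$ be the least $|\tau|$ for which $x+\tau(1,1)$ lies on a selected route.

For a route $x_2=f(x_1)$, the offset $x_2-f(x_1)$ changes along $(1,1)$ at a rate between $1-\varepsilon$ and $1+\varepsilon$. Its absolute value is between $1$ and $1+\varepsilon$ times the distance to the route. The other orientation is symmetric, and a diagonal can leave $\Omega$ only through a selected route. Hence

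$$\frac{1-\varepsilon}{1+\varepsilon}\,v\le d_S\le(1+\varepsilon)\,v,$$

and it suffices to approximate $\tilde J=\int_\Omega v^2$.

Use coordinates $x=(u+t,t)$, which have Jacobian $1$. Each route meets a diagonal of fixed $u$ at most once. A gap of $t$-length $g$ between consecutive selected routes contributes $g^3/12$ to $\int v^2dt$. Give the intervals $[t_1,t_2]$ interior to the diagonals the measure $\frac12(t_2-t_1)\,dt_1\,dt_2\,du$. Then $\tilde J$ is the measure of the intervals that meet no selected route.

Let $W_F$ be the measure of the intervals met by exactly the set $F$ of candidates. The vertices and crossings of the candidates split the $u$-axis into polynomially many ranges. On each range the meeting points are linear in $u$ and have a fixed order. So only polynomially many $W_F$ are nonzero, and they can be computed by integrating polynomials.

Let $y$ assign a probability distribution on $\mathcal R_i$ to each vehicle, and minimize the convex function

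$$G(y)=\sum_FW_F\,e^{-y(F)}.$$

Independent choices miss $F$ with probability $\prod_i(1-y(F\cap\mathcal R_i))\le e^{-y(F)}$. The method of conditional expectations thus gives a plan with $\tilde J\le G(y)$. Each diagonal has at most $M+1$ gaps, so $G\ge\min\tilde J=\Omega(M^{-2})$. Hence $G$ can be minimized within $1+\varepsilon$ in polynomial time.

It remains to show that $G\le\Gamma\tilde J(O)$ at an integral plan $O$. There, $G$ is the expected value of $\tilde J$ when the boundary is kept and each other route is deleted independently with probability $\theta$.

On one diagonal, list the meeting points, including both ends, as $p_0\le\dots\le p_n$. Extend the list by infinitely many copies of each end, and apply the deletions to all its points. Almost surely a copy of each end survives. The points $p_j$ and $p_{j+k}$ are consecutive survivors with probability $(1-\theta)^2\theta^{k-1}$. By convexity,

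$$\sum_j(p_{j+k}-p_j)^3\le k^3\sum_j(p_{j+1}-p_j)^3.$$

Summing over $k$ and integrating over $u$ gives the factor $\Gamma$. ∎

## VI. Incentive Analysis

Costs and detour limits are now private.

### A. Exact Equilibria without Reports

In the *route game*, each vehicle drives a route of finite cost. The platform observes the resulting plan $S$ and pays (2), so vehicle $i$ has utility $P_i(S)-c_i(s_i)$. The set $\mathcal R_i$ may contain every simple route between the vehicle's endpoints.

**Theorem 4.** *The payments total at most $R$ at every profile, and the route game has a pure Nash equilibrium. At every pure equilibrium $S$, all utilities are nonnegative and $J(S)=O(\kappa^2)\,\mathrm{OPT}_\kappa$ for all $\kappa\ge1$.*

*The bound on $J$ also holds whenever no vehicle can gain $R/M$. Starting from the default routes, every sequence of unilateral changes that each gain at least $R/M$ has length at most $\frac M5\ln(M+1)$.*

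*Proof.* Lemma 2(a) gives the budget bound. The difference between the utility of $i$ and $\Phi(S)$ does not depend on $s_i$. So $\Phi$ is an exact potential, and a profile that maximizes it is an equilibrium. The default route always gives nonnegative utility.

If no vehicle can gain $R/M$, Lemma 2(b) gives $\Delta_i(r)<R/M$ for all $i$ and $r$, and Lemma 2(c) and (1) apply. The default profile has $\Phi\ge\Phi(\emptyset)$, so the number of changes is bounded as in Theorem 2. ∎

### B. Truthful Reports

The next mechanism needs no equilibrium coordination. It estimates the attainable value of $Q$ from a sample and offers the other vehicles menus.

> **Algorithm 2.** Collect the reported cost functions and order the vehicles uniformly at random. Let $b=\lfloor M/3\rfloor$.
> 1. Simulate Algorithm 1 on the first $b$ vehicles, keeping $\Psi$, $R$ and $M$ unchanged. Let $\hat Q$ be the value of $Q$ at its output. These vehicles are neither recruited nor paid.
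> 2. Put $\beta(y)=\min\{1,\sqrt{y/\hat Q}\}$ and $S=\emptyset$.
> 3. Offer each remaining vehicle in turn the payment $R\,[\beta(Q(S+r))-\beta(Q(S))]$ for each route $r\in\mathcal R_i$. Add to $S$ a route that maximizes payment minus reported cost, and make that payment.

**Theorem 5.** *Algorithm 2 runs in polynomial time when the routes are listed. For every order, truthful reporting is weakly dominant and gives nonnegative utility, and the payments total at most $R$. Under truthful reports, $\mathbb E\,J(S)=O(\kappa^2)\,\mathrm{OPT}_\kappa$ for all $\kappa\ge1$.*

*Proof.* Sampled vehicles have utility zero whatever they report. Every other vehicle receives its best option from a menu that its report cannot change and that includes its default route. The payments telescope to at most $R$.

Let $O$ maximize $Q$ over affordable plans, and put $Q^*=Q(O)$. Write $O_U$ for the restriction of $O$ to a set $U$ of vehicles. We will show that the final plan satisfies

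$$\Pr[Q(S)\le Q^*/t]=O(t^{-9/2})\qquad(t\ge1). \tag{3}$$

Integrating against $3t^2dt$ gives $\mathbb E\Psi(S)=O(\Psi(O))$, and Theorem 1 then gives the claim. If $M\le2$, then $Q(S)\ge Q^*/3$ always. So assume $M\ge3$, which gives $b\ge M/5$.

*Random subsets.* Let $U$ be a uniformly random set of $b$ vehicles. Suppose $N$ routes of $O$ meet a square $q$, and $N'$ of them belong to $O_U$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [20, Th. 4]. Therefore

$$\mathbb E\,e^{-N'}\le\big(1-(1-\theta)N/M\big)^b\le e^{-N/8}.$$

So $\Pr[N'\le N/16]\le e^{-N/16}$, and

$$\mathbb E(1+N')^{-9}\le16^9(1+N)^{-9}+e^{-N/16}=O\big((1+N)^{-9}\big).$$

Minkowski's inequality in $L^3$, applied to the sum over squares, gives $\mathbb E\Psi(O_U)^3=O(\Psi(O)^3)$. By Markov's inequality,

$$\Pr[Q(O_U)\le Q^*/s]=O(s^{-9})\qquad(s>0). \tag{4}$$

*Good steps.* Fix $t\ge1$ and put $y=Q^*/t$. Let $U_j$ be the set of vehicles in positions $j,\dots,M$, and let $S_j$ be the plan before position $j$ is served. Call step $j\in\{b+1,\dots,2b\}$ *good* if

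$$\hat Q\ge2y,\qquad Q(S_j)\le y,\qquad Q(O_{U_j})\ge17y\sqrt t.$$

Whether it is good is determined by the first $j-1$ positions. Put

$$D(r)=\frac{\sqrt{Q(S_j+r)}-\sqrt{Q(S_j)}}{\sqrt y},$$

and let $D_j$ be its value at the chosen route.

At a good step, Lemma 1(c) gives $Q(S_j+r)\le2Q(S_j)\le\hat Q$. Hence $D(r)\in[0,1]$, and the payment for $r$ is $RD(r)\sqrt{y/\hat Q}$. The simulated plan is affordable, so $\hat Q\le Q^*=ty$. If the current vehicle $i$ is recruited by $O$, its payment is at least the utility it would get from $o_i$. Thus

$$D_j\ge D(o_i)-\sqrt t\,c_i(o_i)/R.$$

Lemma 1(c) and $(1-7\sigma/8)^{-1/6}\ge1+\sigma/8$ give $D(r)\ge\frac18\sigma_{S_j}(r)\sqrt{Q(S_j)/y}$. By Lemma 1(b),

$$\sum_{o\in O_{U_j}}D(o)\ge\frac18\sqrt{\frac{Q(S_j)}y}\Big(\frac{17y\sqrt t}{Q(S_j)}-1\Big)\ge\frac{17\sqrt t-1}8\ge2\sqrt t.$$

The current vehicle is uniform in $U_j$, and $c(O)\le R$. So at a good step the conditional mean of $D_j$ is at least $\sqrt t/M$.

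Since $e^{-D}\le1-(1-\theta)D$ on $[0,1]$, successive conditioning gives

$$\mathbb E\prod_{j=b+1}^{2b}\mathbf 1[j\text{ good}]\,e^{-D_j}\le e^{-(1-\theta)b\sqrt t/M}\le e^{-\sqrt t/8}.$$

If the final plan has $Q(S)\le y$, then $\sum_jD_j\le1$. The probability that this happens with all steps good is therefore at most $e^{1-\sqrt t/8}$.

*Other outcomes.* Suppose $Q(S)\le y$ and some step is not good. Let $A$ and $B$ be the sets of the first and last $b$ vehicles. Theorem 2 gives $\hat Q\ge Q(O_A)/69$, and $B\subseteq U_j$ for $j\le2b$. So either $Q(O_A)<138Q^*/t$ or $Q(O_B)<17Q^*/\sqrt t$. By (4), these events have total probability $O(t^{-9/2})$. This proves (3). ∎

## VII. Worst-Case Evaluation

### A. Limits Due to Computation

We use the following form of Label Cover [17, Prop. 3.2]. Fix $h\ge2$, $\delta>0$ and a sufficiently large constant $K$. An instance is an $h$-uniform hypergraph with a map $\pi_{X,v}:[L]\to[K]$ for each hyperedge $X$ and vertex $v\in X$. It is NP-hard to distinguish two cases:

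- **Yes:** some labeling of the vertices makes all $h$ projected labels equal in every hyperedge.
- **No:** under every labeling, the $h$ projected labels are pairwise distinct in at least a $1-\delta$ fraction of the hyperedges.

**Theorem 6.** *For fixed $\kappa>1$, it is NP-hard to approximate the minimum of $J$ within any constant below $\max\{\Gamma,\kappa^2/4\}$, even with zero costs and listed $\kappa$-thin routes. For every fixed $\varepsilon\in(0,1/2]$, every constant below $\Gamma$ is NP-hard on $\varepsilon$-aligned instances.*

*Proof.* Fix an odd integer $m$ and $\varepsilon\in(0,1/2]$. We construct $m\sqrt{1+\varepsilon^2}$-thin routes and a hardness gap arbitrarily close to

$$\Gamma_m=\frac{(1-\theta)^2}m\sum_{j\ge0}\theta^j(1+mj)^3.$$

Note that $\Gamma_1=\Gamma$ and $\Gamma_m\ge\theta\Gamma m^2>2.4m^2$.

*Construction.* A *test* is a pair $(X,\xi)$ of a hyperedge and a map $\xi:[K]\to\mathbb Z_h$. The number $T$ of tests is polynomial. Fix a small rational $\eta>0$ and let $w=1/\lceil T/(\varepsilon\eta)\rceil$.

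Cut the strip $[0,1]\times[0,w]$ into $T$ zones of length $1/T$, one for each test. Each zone has a margin of length $\eta/T$ at either end. Between the margins lie $hm$ horizontal lanes at heights $u,2u,\dots,hmu$, where $u=w/(hm+1)$. Group the lanes into $h$ blocks of $m$ consecutive lanes, indexed by $\mathbb Z_h$.

Each vertex $v$ is a vehicle from $(0,0)$ to $(1,0)$, with one route for each label $\ell$. In zone $(X,\xi)$ this route behaves as follows.

- If $v\notin X$, it follows the bottom of the strip.
- If $v$ is the $i$th vertex of $X$, it climbs in the left margin to block $i+\xi(\pi_{X,v}(\ell))$. It drives the $m$ lanes of that block in alternating directions, with V-shaped turns in the margins, and descends in the right margin.

All slopes can be kept at most $\varepsilon$. Almost every vertical line meets the route at most $m$ times, so the route is $m\sqrt{1+\varepsilon^2}$-thin.

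Stack $1/w$ copies of the strip, each with its own vehicles. Add single-route vehicles along the sides of $\Omega$ and along the lines between strips. For $m=1$ the instance is $\varepsilon$-aligned. Costs are zero, so we may assume that every vehicle is recruited.

Call a point *regular* if its horizontal distance from every margin is at least $w$. The other points occupy at most a $4\eta$ fraction of each zone and are within $w$ of a route. At a regular point, a nearest route lies vertically above or below. So the mean of $d_S^2$ over a regular vertical section of a strip is $\sum g^3/(12w)$, where $g$ ranges over the gaps between driven lines.

*Yes case.* Use the good labeling in every strip. In each test the $h$ vehicles occupy distinct blocks, so all lanes are driven. Hence

$$J\le\frac{u^2}{12}+4\eta w^2=\frac{u^2}{12}\big(1+48\eta(hm+1)^2\big).$$

*No case.* Any plan defines a labeling in each strip. Take a hyperedge whose projected labels are distinct. For uniform $\xi$, its $h$ vehicles occupy independent uniform blocks. The probability that $j$ given consecutive blocks are empty and the two blocks around them are occupied is

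$$\Big(1-\frac jh\Big)^h-2\Big(1-\frac{j+1}h\Big)^h+\Big(1-\frac{j+2}h\Big)^h,$$

which tends to $\theta^j(1-\theta)^2$ as $h\to\infty$. There are $h-j-1$ positions for this pattern, and each occurrence gives a separate gap of size $(1+mj)u$. By Fatou's lemma,

$$J\ge(1-\delta)(1-4\eta)\big(\Gamma_m-o(1)\big)\frac{u^2}{12}\qquad(h\to\infty).$$

Choosing $h$ large, and then $\delta$ and $\eta$ small, gives the stated gap.

The claims about $\Gamma$ follow with $m=1$. For the bound $\kappa^2/4$, take the largest odd $m<\kappa$, which satisfies $m\ge\kappa/3$. In both cases a small enough $\varepsilon$ makes the routes $\kappa$-thin. ∎

Thus the constant in Theorem 3 is optimal as $\varepsilon\to0$. Without a thinness assumption, no constant ratio is possible unless P = NP.

### B. Limits Due to Private Costs

**Theorem 7.** *For every $\kappa\ge2$ there is a two-vehicle instance with $\kappa$-thin routes on which the following hold, regardless of running time.*

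(a) *For every rule whose nonnegative payments depend only on the driven routes and total at most $R$, some costs make every pure equilibrium satisfy $J=\Omega(\kappa^2)\,\mathrm{OPT}_\kappa$.*

(b) *For every mechanism that is truthful, individually rational and budget-feasible, each in expectation, some costs give $\mathbb EJ=\Omega(\kappa^2)\,\mathrm{OPT}_\kappa$.*

*Proof.* Let $m$ be the largest even integer at most $\kappa$. Vehicle 1 follows the bottom side of $\Omega$ by default. Its only alternative, the *sweep*, is a zigzag of $m$ equal segments between heights $0$ and $1/2$. Vehicle 2 is its mirror image in the upper half.

If both vehicles sweep, then $J\le m^{-2}$. Otherwise an open strip of height $1/2$ contains no route, and $J\ge1/96$. For all costs used below, the plan with both sweeps is affordable.

(a) When both sweep, one vehicle is paid at most $R/2$. Give its sweep cost $3R/4$, and give the other sweep cost $R/4$. Then this profile is not an equilibrium.

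(b) Let $p_1$ be the probability that vehicle 1 sweeps at sweep costs $(R,0)$. Define $p_2$ likewise for vehicle 2 at $(0,R)$. By individual rationality, vehicle $i$ receives at least $Rp_i$ in expectation at its profile. At costs $(0,0)$ it could obtain that payment by misreporting, so it must receive at least $Rp_i$ there too. The budget forces $p_1+p_2\le1$. At one of the two profiles, therefore, $\mathbb EJ\ge1/192$. ∎

### C. Comparison with Deviation Targets

**Proposition 2.** *There are instances with $3$-thin routes and known distance-based costs on which the mechanism of [1] has $J=\Omega(M^2)\,\mathrm{OPT}_3$.*

*Proof.* Let all $M\ge3$ vehicles travel from $(0,0)$ to $(1,0)$. For $j=0,\dots,M$, route $j$ goes up the left side, crosses at height $j/M$, and comes down the right side. Take detour limits $2$, unit costs $1,1,3,\dots,3$, and $R=6M$. The plan using routes $0,\dots,M-1$ is affordable and has $J\le M^{-2}$.

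The default routes coincide, so the diversity weights of [1] are equal. Its active-set rule admits the third vehicle only if $3<(1+1+3)/2$, which fails. Only two vehicles deviate, so at most three horizontal lines are driven. Some band of height $1/3$ then has no route in its interior, and $J=\Omega(1)$. ∎

## VIII. Discussion

*Where the earlier mechanism loses coverage.* Propositions 1 and 2 separate its two stages. On thin routes, local search is within a factor of the best selection that does not grow with the fleet. The deviation targets can lose a factor of order $M^2$, because they can leave almost every vehicle inactive.

*Size of the constants.* The constant obtained from (1) is about $10^9$, and we have not optimized it. Theorems 2, 4 and 5 settle the dependence on $\kappa$ and $M$, but give no useful numerical certificate for a fleet of 14 vehicles. We obtain a sharp constant only for aligned traffic. Whether $\Gamma$ is also the threshold for nearly straight routes in arbitrary directions remains open.

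*Modeling assumptions.* The penalty in [1] is a sum over cell centers. Since $d_S$ is $1$-Lipschitz, the square roots of that sum and of $J$ differ by at most the cell side $s$. The $O(\kappa^2)$ bounds therefore transfer with an additive term $O(\kappa^2s^2)$. They also transfer to rectangles, by rescaling, and to location weights bounded above and away from zero. The constants then depend on the aspect ratio and the weight ratio. Arbitrary weights, congestion and data freshness are not covered.

## IX. Conclusion

On a uniformly weighted square with $\kappa$-thin routes, the best attainable ratio for the squared-distance coverage penalty is of order $\kappa^2$. Private costs force this loss, and so does polynomial running time unless P = NP. For listed routes, imposing both together with a hard budget changes the loss only by an absolute factor. The upper bounds rest on one fact: thin routes that cover a region finely must cover it redundantly at larger scales.

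## References

[1] L. G. Jaimes and A. Dina, "Coverage-aware routing with approximate equilibrium guarantees for location-diversity vehicular crowdsensing," arXiv:2611.15774, 2026.

[2] H. Chintakunta, X. Wang, and L. G. Jaimes, "Improving sensing coverage in vehicular crowdsensing using location diversity," in *Proc. ICCVE*, 2022.

[3] A. Driemel, S. Har-Peled, and C. Wenk, "Approximating the Fréchet distance for realistic curves in near linear time," *Discrete Comput. Geom.*, vol. 48, 2012.

[4] S. Xu et al., "iLOCuS: Incentivizing vehicle mobility to optimize sensing distribution in crowd sensing," *IEEE Trans. Mobile Comput.*, vol. 19, 2020.

[5] S. Di Martino and L. L. L. Starace, "Towards uniform urban map coverage in vehicular crowd-sensing: A decentralized incentivization solution," *IEEE Open J. Intell. Transp. Syst.*, vol. 3, 2022.

[6] R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal, and B. Saha, "The matroid median problem," in *Proc. SODA*, 2011.

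[7] Y. Filmus and J. Ward, "The power of local search: Maximum coverage over a matroid," in *Proc. STACS*, 2012.

[8] M. Gairing, "Covering games: Approximation through non-cooperation," in *Proc. WINE*, 2009.

[9] B. Fain, K. Munagala, and N. Shah, "Fair allocation of indivisible public goods," in *Proc. ACM EC*, 2018.

[10] Y. Singer, "Budget feasible mechanisms," in *Proc. FOCS*, 2010.

[11] N. Anari, G. Goel, and A. Nikzad, "Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets," in *Proc. FOCS*, 2014.

[12] R. Neogi, K. Pashkovich, and C. Swamy, "Multidimensional budget-feasible mechanism design," arXiv:2508.09367, 2025.

[13] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, and W. Zheng, "Compensation design," arXiv:2607.14438, 2026.

[14] X. Bei, N. Chen, N. Gravin, and P. Lu, "Budget feasible mechanism design: From prior-free to Bayesian," in *Proc. STOC*, 2012.

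[15] N. Chen, N. Gravin, and P. Lu, "On the approximability of budget feasible mechanisms," in *Proc. SODA*, 2011.

[16] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[17] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970, 2020.

[18] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *Proc. STOC*, 2011.

[19] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
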